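# Multi-page Menu Ranking in the Cascade Model without Interchange Arguments

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dhingra, Verma, Reiffers-Masson and Kavitha showed that a two-level index rule gives a revenue-optimal multi-page menu, provided that the customer reads from top to bottom and has the same within-page quitting probability on every page. We give a short, self-contained proof of this theorem. If the entries of a list are marked at random, its revenue is the expected index of the *first* marked entry. This is at most the expected *largest* marked index, and sorting makes the two agree. Under the same assumptions, this inequality identifies all optimal menus and bounds the loss from sorting by inexact indices.**

***Keywords*—recommender system, cascade model, index policy, coupling, sponsored search**

## I. Introduction

Items in a recommendation list compete for one customer. Each item may earn revenue, but it may also end the session and so deprive the later items of their chance. A good ranking has to weigh these two effects.

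In one case there is nothing to weigh. A customer who never quits, and who buys the first item he likes, should see the items in decreasing order of price. Whatever set of items he likes, he then buys its most expensive member. In this paper, we show that this observation already proves the main ranking theorem of Dhingra et al. [4, Theorem 2]. We only have to read the index of an item, or of a whole page, as its price.

**Our model:** We work in the setting of that theorem. Each page displays one class of items, and the designer orders both the pages and the items on each page. The customer moves only forward, which is called Look Only Ahead (LoA) browsing. He may quit between two items or between two pages.

**Organization and Main Results:** Section II gives the model. Section III states the inequality for a single list (Lemma 1) and the ranking theorem (Theorem 2), including ties and probabilities equal to 0 or 1. Section IV shows that, in this model, index errors of at most $\delta$ cost at most $4\delta$ in revenue. Section V concludes. The proofs are in the Appendix and use no outside result. The perturbation and online learning results of [4] are neither used nor reproved.

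**Related Work:** The one-page rule appears in Kempe and Mahdian [6, Lemma 1] and Aggarwal et al. [1, Theorem 1]. Ratio rules of this kind go back at least to Kadane [5], and Agnetis et al. [2] treat a closely related scheduling problem by polyhedral methods. The proof in [4] reduces the menu problem to two applications of [6, Lemma 1], which it quotes without proof. We keep the observation behind that reduction: the chance of passing a page does not depend on the order of its items.

The simplest earlier proof of the one-page rule known to us is the interchange argument, as in [1]. It isolates two adjacent entries, computes the revenue before and after swapping them, and rearranges the resulting inequality. To conclude that every sorted order is optimal, with ties and boundary values allowed, one then sorts an arbitrary order by successive swaps. Our proof needs neither the swap computation nor this passage from local to global optimality. It compares every order directly with one upper bound.

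The principle of bounding every policy by an expected maximum is not ours. It comes from the proof of Pandora's rule by Kleinberg, Waggoner and Weyl [7], which is in the spirit of Weber's proof of the Gittins index theorem [8]. Zhang [9] applies it to nested search, and Choi [3] compares it with other proofs of Pandora's rule. Our contribution is to observe that, for cascade menus, it takes just one coin toss per entry, with no reservation values or stopping rules.

## II. Menu of Menus with LoA browsing

There are $C$ classes, and class $c$ has $I_c\geqslant1$ items. For a probability $q$ we write $\bar q=1-q$. Empty products and zeroth powers equal one.

**Menu Ordering Policy:** A policy $\Pi=(P_0,P_1,\dots,P_C)$ consists of an order $P_0$ of the classes and an order $P_c$ of the items of each class $c$. We write $j\prec i$ when $j$ precedes $i$ in the relevant order.

**LoA Browsing:** The customer starts at the top of the first page. On seeing item $i$ of class $c$, he buys it with probability $\beta_{c,i}$, which earns $w_{c,i}$ and ends the session. Otherwise he quits with probability $\gamma$, or moves to the next item. After the last item of a page, $\gamma$ is replaced by $\gamma_0$. The session also ends when the menu is exhausted. As in [4, Theorem 2], $\gamma$ is common to all pages. We allow any $\beta_{c,i},\gamma,\gamma_0\in[0,1]$ and any real $w_{c,i}$.

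**Expected revenue for given policy $\Pi$:** Once reached, the page of class $c$ earns on average

$$G_c(P_c)=\sum_{i}\beta_{c,i}w_{c,i}\prod_{j\prec i}\big(\bar\gamma\bar\beta_{c,j}\big).\tag{1}$$

The customer continues beyond this page with probability $\bar\gamma_0\bar\beta_c$, where

$$\beta_c:=1-\kappa_c\bar\gamma^{\,I_c-1},\qquad \kappa_c:=\prod_i\bar\beta_{c,i}.\tag{2}$$

These numbers do not depend on $\Pi$. The expected revenue of the menu is therefore

$$f(\Pi)=\sum_c G_c(P_c)\prod_{d\prec c}\big(\bar\gamma_0\bar\beta_d\big),\tag{3}$$

which is the objective $f(\Pi,0)$ of [4, (4)–(6)]. Put

$$f^*:=\max_\Pi f(\Pi),\qquad W_c^*:=\max_{P_c}G_c(P_c).$$

## III. The Optimal Menu of Menus

**Definition III.1.** A *list* is a finite, linearly ordered set in which each entry $i$ has an *exit probability* $x_i\in[0,1]$ and an *index* $h_i\in\mathbb R$. Its *value* is

$$V=\sum_i h_i\,x_i\prod_{k\prec i}\bar x_k .$$

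An *inversion* is a pair $i\prec j$ with $h_i<h_j$. It is *active* if $x_ix_j\prod_{k\prec i}\bar x_k>0$.

**Lemma 1.** Mark each entry $i$ of a list independently with probability $x_i$, and let $A$ be the set of marked entries. The largest value over all orders of the list is

$$E\Big[\max_{i\in A}h_i\Big],\qquad\text{where }\max\emptyset:=0.$$

An order attains it if and only if it has no active inversion. In particular, every order with non-increasing indices attains it. $\diamondsuit$

**Proof:** Appendix (VI-A). ■

For items and for classes, we use the indices of [4]:

$$x_{c,i}:=1-\bar\gamma\bar\beta_{c,i},\qquad h_{c,i}:=\frac{\beta_{c,i}w_{c,i}}{x_{c,i}},\tag{4}$$

$$x_c:=1-\bar\gamma_0\bar\beta_c,\qquad h_c:=\frac{\beta_cw_c}{x_c},\qquad w_c:=\frac{W_c^*}{\beta_c}.\tag{5}$$

A denominator here can vanish only if all the attraction probabilities involved are zero. The numerator then vanishes too, and we set $0/0:=0$. Thus, in all cases,

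$$h_{c,i}\,x_{c,i}=\beta_{c,i}w_{c,i},\qquad h_c\,x_c=\beta_cw_c=W_c^*.\tag{6}$$

**Theorem 2.** Assume LoA browsing with the same $\gamma$ on all pages. With ties broken arbitrarily, the following hold.

(i) Every order $[i_1^*,\dots,i_{I_c}^*]$ of class $c$ with $h_{c,i_1^*}\geqslant\dots\geqslant h_{c,i_{I_c}^*}$ maximizes $G_c$.

(ii) For such an order,

$$W_c^*=\sum_{j=1}^{I_c}\beta_{c,i_j^*}w_{c,i_j^*}\prod_{l=1}^{j-1}\big(\bar\gamma\bar\beta_{c,i_l^*}\big).$$

(iii) A menu is optimal if each class is ordered as in (i) and the classes appear in an order $[c_1^*,\dots,c_C^*]$ with $h_{c_1^*}\geqslant\dots\geqslant h_{c_C^*}$.

(iv) For such an order of the classes,

$$f^*=\sum_{k=1}^{C}\beta_{c_k^*}w_{c_k^*}\prod_{j=1}^{k-1}\big(\bar\gamma_0\bar\beta_{c_j^*}\big).$$

(v) A menu is optimal if and only if it has no active inversion among its classes, and none on any page that is reached with positive probability. In particular, if $0<\beta_{c,i}<1$ for all items and $\gamma,\gamma_0<1$, then the menus in (iii) are the only optimal menus. $\diamondsuit$

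**Proof:** Appendix (VI-B). ■

**Remark (boundary values):** The last assertion of (v) needs some restriction on the parameters. If the first item of a page has the largest index and is bought with certainty, then the order of the items below it is irrelevant.

**Remark (a misprint):** Equation (11) of [4] has $\bar\kappa_c$ where our (2) has $\kappa_c$. The proof in [4] requires $\kappa_c$, and the barred version is false. Take $\gamma_0=1/2$ and two one-item classes with $(\beta,w)=(3/4,4)$ and $(1/4,12)$. The barred formula gives the indices $24/5$ and $24/7$, and the resulting order earns $27/8$. The reverse order earns $33/8$.

## IV. Ranking with Estimated Indices

A designer who learns from customers has only estimates of the indices. The same random marking bounds the resulting loss, whatever the number of items or pages.

**Proposition 3.** In the setting of Theorem 2, let $\Pi$ sort the items and the classes in non-increasing order of estimates $\hat h_{c,i}$ and $\hat h_c$. If every estimate is within $\delta$ of the corresponding true index, then $f^*-f(\Pi)\leqslant4\delta$. $\diamondsuit$

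**Proof:** Appendix (VI-C). ■

## V. Conclusion

For LoA browsing with a common within-page quitting probability, the index rule of [4] follows from the fact that the first marked index never exceeds the largest marked index. Applied to items and then to pages, this fact gives the optimal revenue, all optimal menus, and a bound on the loss caused by inexact indices.

## VI. Appendix

### A. Proof of lemma 1

Entry $i$ is the first marked entry with probability $x_i\prod_{k\prec i}\bar x_k$. Hence

$$V=E\big[h_{\mathrm{first}(A)}\big]\leqslant E\Big[\max_{i\in A}h_i\Big],\tag{7}$$

where both random variables are zero when $A=\emptyset$. The right side does not depend on the order.

The two variables differ exactly when, for some inversion $i\prec j$, entry $i$ is the first marked entry and $j$ is also marked. For a given inversion, this event has probability $x_ix_j\prod_{k\prec i}\bar x_k$. So (7) is an equality if and only if no inversion is active. An order with non-increasing indices has no inversion, and thus attains the bound. $\diamondsuit$

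### B. Proof of theorem 2

By (1) and (6), $G_c(P_c)$ is the value of the list $(x_{c,i},h_{c,i})_i$ in the order $P_c$. Lemma 1 gives (i), and substituting that order in (1) gives (ii).

For any policy $\Pi$, using (3), then $G_c(P_c)\leqslant W_c^*=h_cx_c$, and then Lemma 1, we have

$$f(\Pi)=\sum_cG_c(P_c)\prod_{d\prec c}\bar x_d\;\leqslant\;\sum_c h_c\,x_c\prod_{d\prec c}\bar x_d\;\leqslant\;E\Big[\max_{c\in B}h_c\Big].\tag{8}$$

Here $B$ contains each class $c$ independently with probability $x_c$, so the right side does not depend on $\Pi$. The menus in (iii) make both inequalities equalities. This proves (iii), and the middle expression in (8) gives (iv).

It follows that a menu is optimal exactly when both inequalities are equalities. For the first, this means that $G_c(P_c)=W_c^*$ whenever the probability $\prod_{d\prec c}\bar x_d$ of reaching class $c$ is positive. By Lemma 1, this says that those pages have no active inversion. For the second, it means that $P_0$ has no active inversion.

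Finally, if $0<\beta_{c,i}<1$ for all items and $\gamma,\gamma_0<1$, then all exit probabilities lie in $(0,1)$. Every page is then reached with positive probability, and every inversion is active. This proves (v). $\diamondsuit$

### C. Proof of proposition 3

In each list of $\Pi$, $i\prec j$ implies $\hat h_i\geqslant\hat h_j$, and hence $h_j-h_i\leqslant2\delta$. The two random variables in (7) therefore differ by at most $2\delta$. So the gap in the second inequality of (8) is at most $2\delta$.

On the page of class $c$, ordered as $[i_1,\dots,i_{I_c}]$, the two variables can differ only if one of the first $I_c-1$ items is marked. This has probability

$$1-\prod_{k=1}^{I_c-1}\big(\bar\gamma\bar\beta_{c,i_k}\big)\leqslant1-\bar\gamma_0\bar\beta_c=x_c.$$

Thus $W_c^*-G_c(P_c)\leqslant2\delta x_c$, and the gap in the first inequality of (8) is at most

$$2\delta\sum_cx_c\prod_{d\prec c}\bar x_d=2\delta\,P[B\neq\emptyset]\leqslant2\delta .$$

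Since the right side of (8) equals $f^*$, adding the two gaps completes the proof. $\diamondsuit$
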